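\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\mcR}{\mathcal R}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Anchor selection and the conditioning of the inverse Cayley retraction for arbitrary Stiefel data}
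\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retraction-based interpolation on the Stiefel manifold $\St(n,p)$ maps all samples to the tangent space at one anchor point. This step can be arbitrarily ill-conditioned, and the usual guarantees require the samples to be close to one another. We ask how much ill-conditioning the data can force when the anchor is chosen well.

We show that for $n>p$, any $m$ points of $\St(n,p)$ admit an anchor for which the inverse Cayley retraction has absolute condition number at most $2m^2$ at every sample, under the canonical metric. Neither the dimensions nor the spread of the data enter this bound. For $n=p+1$, the optimal worst-case condition number is exactly $\sin^{-2}(\pi/2m)$. For $n\geq 2p$, it is $m^{2/(n-p)}$ up to absolute constants, and a random anchor attains this order with probability at least $1/2$. For the dimensions in between, our upper and lower bounds do not match in general. For the polar-light retraction, two samples can rule out every anchor.

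As an application, we show that a single Cayley chart can be found for every Lipschitz map $[0,1]^d\to\St(n,p)$ if and only if $d<n-p$. For $n\geq p+2$, we obtain a Hermite interpolation error bound for smooth curves that requires no locality assumption.
\end{abstract}

\section{Introduction}

Parametric model reduction leads to the problem of interpolating samples $U^{(1)},\dots,U^{(m)}$ on the Stiefel manifold $\St(n,p)=\{U\in\R^{n\times p}:U^TU=I_p\}$. The standard method picks an anchor $V\in\St(n,p)$, usually a sample or a mean of the samples, and interpolates the images of the data in $T_V\St(n,p)$; see \cite{Zim20}. The method is regarded as local, and widely spread data have been treated by blending several tangent spaces \cite{WVVV25}.

Jensen and Zimmermann \cite{JZ26} analyze this method for the Cayley retraction \cite{WY13} and the polar-light retraction \cite{JZpl}. They prove that both forward maps have bounded condition numbers, and they observe that the inverse maps do not. As a remedy they center the data, and they guarantee that the inverses exist on normal neighborhoods of spectral radius $\pi/4$ and $\pi/6$, respectively. This leaves open what happens to data that fit into no such neighborhood. \emph{Can the data force the inverse retraction to be ill-conditioned, or can this be avoided by a better anchor?}

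Let $\kappa(V,U)$ be the absolute condition number at $U$ of the inverse Cayley retraction with anchor $V$, under the canonical metric. The question concerns the quantity
\begin{equation}\label{eq:kstar}
\kappa^*(n,p,m)=\sup_{U^{(1)},\dots,U^{(m)}\in\St(n,p)}\ \inf_{V\in\St(n,p)}\ \max_{1\leq i\leq m}\kappa(V,U^{(i)}).
\end{equation}

Earlier work treats a given anchor or a single data point. For a given anchor, $\kappa$ is bounded in \cite{JZ26}, in the spectral norm, by a quadratic polynomial in $\|(I+V^TU)^{-1}\|_2$. The paper \cite{THYL26} bounds the Jacobian condition number by a quartic polynomial in the norm of the coordinates. Kume and Yamada \cite{KY23} construct a good center for one frame and update it during an optimization run. For one orthogonal matrix, centers are chosen among the signature matrices in \cite{Kah06,ODo14,Bib26}. Coverings of a whole Stiefel manifold by several Cayley-type domains appear in \cite{MPT16}. We are not aware of an earlier bound on \eqref{eq:kstar}.

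\textit{Original contribution.} Let $k=n-p\geq1$. Our main result, Theorem~\ref{thm:main}, contains the estimates
\[
\kappa^*\leq 2m^2,\qquad \tfrac1{64}\,m^{2/k}\leq\kappa^*\leq 625\,(n/k)^2(4m)^{2/k},
\]
and the exact value $\kappa^*=\sin^{-2}(\pi/2m)$ for $k=1$. Thus $m^2$ is the best order for a bound that is valid in all dimensions. For $n\geq2p$ the order is $m^{2/k}$, so that $2^{n-p}$ arbitrary samples fit into one chart whose condition number at the samples is bounded by an absolute constant. For $2\leq k\ll p$ a gap remains, which we describe in Section~\ref{sec:conclusion}. The proofs rest on an exact expression for $\kappa$ (Proposition~\ref{prop:kappa}). We also give an iteration that reaches the bound $4m^2+1$ after at most $2mp$ plane rotations on average.

We then pass from samples to Lipschitz families with $d$ parameters. One chart always suffices precisely when $d<k$. For curves with Lipschitz constant $L\geq1$, and with $n\geq2p$ and $k\geq2$, the optimal worst-case condition number is $L^{2/(k-1)}$ up to absolute constants.

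Three ideas are borrowed. Choosing coordinates by maximizing a determinant is the maximum-volume principle \cite{GTZ97}, which is applied to Grassmann interpolation in \cite{JZmv}. Keeping away from several zero sets by maximizing a product, and then restricting the product to a circle, is the method of Ortega-Moreno \cite{OM21} and Zhao \cite{Zha22} for plank problems; see also \cite{GKP}. In fact, on $\St(3,2)\cong SO(3)$ our exact value amounts to the equal-width case of the zone theorem \cite{JP17} on $\Sph^3$. Finally, the splitting of a Haar-random determinant into independent factors is due to Neretin \cite{Ner02} and Bourgade et al.\ \cite{BHNY08}.

\textit{Organization:} Section~\ref{sec:background} fixes the notation. Section~\ref{sec:cond} computes the condition number and relates it to a determinant. Section~\ref{sec:anchor} constructs the anchors and proves the main theorem. Section~\ref{sec:interp} treats parametric families and Hermite interpolation, and Section~\ref{sec:conclusion} concludes.

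\section{Background}\label{sec:background}

Throughout, $n>p\geq1$ and $k=n-p$. We write $\Skew(n)$ for the skew-symmetric $(n\times n)$ matrices and $\Sph^j$ for the $j$-dimensional unit sphere. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ of symmetric matrices are ordered decreasingly. For vectors $x,y$ we put $x\wedge y=xy^T-yx^T$. The number $|x\wedge y|=\|x\wedge y\|_F/\sqrt2$ is the area of the parallelogram spanned by $x$ and $y$. By the singular value decomposition, the map $\Omega\mapsto Z\Omega Z^T$ on $\Skew(n)$ has the induced Frobenius norm $\sigma_1(Z)\sigma_2(Z)$.

\subsection{The Stiefel manifold}

We use the canonical metric \cite{EAS98}. At $E=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$, a tangent vector, its norm and its horizontal lift are
\[
\xi=\begin{bmatrix}A\\B\end{bmatrix},\qquad
\|\xi\|_c^2=\tfrac12\|A\|_F^2+\|B\|_F^2,\qquad
M_\xi=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix},
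\]
where $A\in\Skew(p)$ and $B\in\R^{k\times p}$. The left action of $O(n)$ carries these definitions to every point. For $\xi\in T_U\St(n,p)$ we have
\begin{equation}\label{eq:lift}
\sqrt2\,\|\xi\|_c=\|M_\xi\|_F=\min\{\|\Omega\|_F:\Omega\in\Skew(n),\ \Omega U=\xi\},\qquad \|M_\xi\|_2\leq2\|\xi\|_2 .
\end{equation}
The Riemannian distance is denoted by $\dist$. A \emph{uniform} random frame is one whose law is $O(n)$-invariant.

\subsection{The Cayley and polar-light retractions}

With $\Cay(K)=(I-K)^{-1}(I+K)$, the Cayley retraction and its inverse are \cite{WY13,ZS20,JZ26}
\begin{equation}\label{eq:cayley}
\mcR_V(\xi)=\Cay(\tfrac12M_\xi)V,\qquad
\mcR_V^{-1}(U)=2(UF+VF^T-V),\quad F=(I_p+V^TU)^{-1}.
\end{equation}
Since $\|V^TU\|_2\leq1$, the determinant
\[
D(V,U)=\det(I_p+V^TU)
\]
lies in $[0,2^p]$. The \emph{chart domain} of $V$ is the set of all $U$ with $D(V,U)>0$.

\begin{remark}\label{rem:pl}
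The polar-light retraction at $E$ sends $(A,B)$ to a frame with upper block $\exp(A)(I+B^TB)^{-1/2}$; see \cite{JZpl}. Its inverse at an anchor $V$ therefore requires $\det(V^TU)>0$. For $U'=U\diag(-1,1,\dots,1)$ we have $\det(V^TU')=-\det(V^TU)$. Hence no polar-light chart contains both $U$ and $U'$, and the analogue of \eqref{eq:kstar} is infinite for all $m\geq2$. Since $D(U,U')=0$, the same pair shows that Cayley anchors cannot always be taken from among the samples.
\end{remark}

\subsection{Conditioning and trigonometric polynomials}

On the chart domain of $V$ we define
\[
\kappa(V,U)=\max_{0\neq\Delta\in T_U\St(n,p)}\frac{\|d(\mcR_V^{-1})_U[\Delta]\|_c}{\|\Delta\|_c},
\]
and we set $\kappa=\infty$ elsewhere. As $\|\cdot\|_c\leq\|\cdot\|_F\leq\sqrt2\|\cdot\|_c$, using the Euclidean metric changes $\kappa$ by a factor of at most $\sqrt2$.

We need two classical facts about a nonzero real trigonometric polynomial $P$ of degree at most $m$. \emph{Bernstein's inequality} states that $\max|P'|\leq m\max|P|$; see \cite[Section~5.1]{BE95}. \emph{M.~Riesz's lemma} states that if $|P|$ attains its maximum at $0$, then $P$ has no zero with $|\theta|<\pi/(2m)$; a proof is given in \cite[Lemma~2.1]{GKP}.

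\section{Conditioning of the inverse Cayley retraction}\label{sec:cond}

For $U$ in the chart domain of $V$, we introduce the $(n\times n)$ matrices
\[
T=UFV^T,\qquad K=T-T^T,\qquad Q=I-T-T^T,\qquad S=I-K,
\]
and the number
\begin{equation}\label{eq:nu}
\nu(V,U)=1+\|K\|_2^2+\lambda_1(Q)\lambda_2(Q).
\end{equation}
Outside the chart domain we set $\nu=\infty$. Replacing $(V,U)$ by $(OV,OU)$ with $O\in O(n)$ conjugates the four matrices by $O$ and leaves $D$, $\kappa$ and $\nu$ unchanged. We may therefore take $V=E$ when convenient.

\subsection{The differential}

Let $V=E$ and $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$, and put $a=F^T-F$ and $b=U_2F$. From $U_1F=I-F$ and $U_2^TU_2=I-U_1^TU_1$ we get $b^Tb=F+F^T-I$. Hence
\begin{equation}\label{eq:blocks}
K=\begin{bmatrix}a&-b^T\\b&0\end{bmatrix},\qquad
Q=\begin{bmatrix}-b^T\\I_k\end{bmatrix}\begin{bmatrix}-b&I_k\end{bmatrix},\qquad
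G:=2F=I_p+b^Tb-a .
\end{equation}
In particular, $2K$ is the horizontal lift of $\mcR_V^{-1}(U)$, so $U=\Cay(K)V$. The matrix $Q$ is positive semidefinite of rank $k$, and its nonzero eigenvalues are those of $I_k+bb^T$. Since $\|a\|_2,\|b\|_2\leq\|K\|_2$, we also have
\begin{equation}\label{eq:Fnu}
\|F\|_2\leq\nu(V,U).
\end{equation}

\begin{lemma}\label{lem:diff}
Fix $V$, and let $U$ move with velocity $\dot U=\Omega U$, where $\Omega\in\Skew(n)$. Then
\[
2\dot K=S\Omega S^T-Q\Omega Q,\qquad 2\dot Q=S\Omega Q+Q(S\Omega)^T .
\]
\end{lemma}
\begin{proof}
From $\dot F=-FV^T\Omega UF$ we obtain $\dot T=(I-T)\Omega T$. Since $2(I-T)=S+Q$ and $2T=S^T-Q$,
\[
4\dot T=(S\Omega S^T-Q\Omega Q)+(Q\Omega S^T-S\Omega Q).
\]
The first bracket is skew-symmetric and the second is symmetric. Now use $\dot K=\dot T-\dot T^T$ and $\dot Q=-\dot T-\dot T^T$.
\end{proof}

\begin{proposition}\label{prop:kappa}
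On the chart domain, $\kappa(V,U)$ is the induced Frobenius norm of the operator $\Omega\mapsto S\Omega S^T-Q\Omega Q$ on $\Skew(n)$. Moreover,
\[
1\leq\max\{\lambda_1(Q),\ \sigma_{k+1}(S)^2\}\leq\kappa(V,U)\leq\nu(V,U).
\]
\end{proposition}
\begin{proof}
The horizontal lift of $d(\mcR_V^{-1})_U[\Omega U]$ is $2\dot K$, so the first claim follows from \eqref{eq:lift} and Lemma~\ref{lem:diff}. The upper bound follows from the triangle inequality and $\|S\|_2^2=1+\|K\|_2^2$.

If $Qx=0$, the operator maps $x\wedge y$ to $Sx\wedge Sy$. As $Q$ has rank $k$, the span of the leading $k+1$ right singular vectors of $S$ contains orthonormal vectors $x,y$ with $Qx=0$. This gives $\kappa\geq\sigma_{k+1}(S)^2$.

Finally, let $V=E$. Choose unit vectors $z,w$ with $bz=\sigma w$, where $\sigma=\|b\|_2$, and put $x=\left[\begin{smallmatrix}z\\ \sigma w\end{smallmatrix}\right]$ and $y=\left[\begin{smallmatrix}0\\ w\end{smallmatrix}\right]$. Then $Qx=0$ and $|x\wedge y|=1$, while $Sx=\left[\begin{smallmatrix}Gz\\0\end{smallmatrix}\right]$ and $Sy=\left[\begin{smallmatrix}b^Tw\\ w\end{smallmatrix}\right]$. Thus
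$\kappa\geq\|Gz\|_2\geq z^TGz=1+\sigma^2=\lambda_1(Q)$.
\end{proof}

The term $\lambda_1(Q)\lambda_2(Q)$ can be of order $\|K\|_2^4$. A bound of order $m$ on the coordinates would therefore give only $\kappa=\mathcal O(m^4)$, and we have to control this term separately.

\subsection{The determinant under reflections and rotations}

Both $\|K\|_2$ and $\lambda_1(Q)\lambda_2(Q)$ can be read off from the way $D$ changes under plane rotations. Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $X\in\St(n,2)$, the rotation by the angle $2\theta$ in the plane $\ran X$ is
\[
g_\theta=I_n+X(e^{2\theta J}-I_2)X^T .
\]
Define $\alpha$ and $\zeta\geq0$ by $X^TKX=\alpha J$ and $\zeta=\det(X^TQX)$. Then
\begin{equation}\label{eq:planes}
\max_X|\alpha|=\|K\|_2,\qquad \max_X\zeta=\lambda_1(Q)\lambda_2(Q),
\end{equation}
and the maxima are attained on dominant invariant planes of $K$ and $Q$, respectively.

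\begin{lemma}\label{lem:ratio}
Let $D(V,U)>0$, and let $w\in\R^n$ be a unit vector. Then
\[
\frac{D(V,(I-2ww^T)U)}{D(V,U)}=w^TQw,\qquad
\frac{D(g_\theta^TV,U)}{D(V,U)}=(\cos\theta-\alpha\sin\theta)^2+\zeta\sin^2\theta .
\]
\end{lemma}
\begin{proof}
For $g\in O(n)$ we have $D(g^TV,U)=D(V,gU)=D(V,U)\det(I_n+(g-I_n)T)$. For the reflection, the last determinant is $1-2w^TTw=w^TQw$.

For $g=g_\theta$, put $Q_X=X^TQX$, so that $2X^TTX=I_2+\alpha J-Q_X$. The last determinant is then that of
\[
I_2+\tfrac12(e^{2\theta J}-I_2)(I_2+\alpha J-Q_X)
=e^{\theta J}\bigl((\cos\theta-\alpha\sin\theta)I_2-\sin\theta\,JQ_X\bigr).
\]
The claim follows from $\tr(JQ_X)=0$ and $\det(JQ_X)=\zeta$.
\end{proof}

The next lemma is a Stiefel version of the factorization in \cite{Ner02,BHNY08}.

\begin{lemma}\label{lem:column}
Let $1\leq j<n$, $V\in\St(n,j)$ and $U'\in\St(n,j-1)$. Let $V'$ consist of the first $j-1$ columns of $V$. There is a unit vector $v\perp\ran U'$ such that
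\[
D(V,[U',u])=D(V',U')\,(1+v^Tu)\qquad\text{for all unit vectors }u\perp\ran U'.
\]
For $j=1$ we read $D(V',U')=1$.
\end{lemma}
\begin{proof}
The left-hand side is affine in $u$ with constant term $D(V',U')$, and it is nonnegative on the unit sphere of $(\ran U')^\perp$. It suffices to show that it has a zero on this sphere.

Choose a unit vector $x=(x',t)\in\R^{j-1}\times\R$ that solves the $j-1$ equations $x'+U'^TVx=0$. Then $w=-Vx-U'x'$ is orthogonal to $\ran U'$, and $\|w\|_2^2=1-\|x'\|_2^2=t^2$. So there is a unit vector $u\perp\ran U'$ with $tu=w$. For this $u$ we have $[U',u]x=-Vx$, and hence $(I+V^T[U',u])x=0$.
\end{proof}

Now let $U$ be uniform, and let $D_0=1,D_1,\dots,D_p$ be the leading principal minors of $I_p+U_1$. Given the preceding columns, the $j$th column of $U$ is uniform on a sphere $\Sph^{n-j}$. By Lemma~\ref{lem:column}, the variables
\begin{equation}\label{eq:Y}
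Y_j=\frac{D_j}{2D_{j-1}},\qquad j=1,\dots,p,
\end{equation}
are independent, and $Y_j$ is distributed as $(1+x_1)/2$ with $x$ uniform on $\Sph^{n-j}$. This is the law $\mathrm{Beta}(\frac{n-j}2,\frac{n-j}2)$. By invariance, $D(V,U)$ and $\nu(V,U)$ have the same laws for a uniform $V$ and a fixed $U$ as for $V=E$ and a uniform $U$.

\section{Choosing the anchor}\label{sec:anchor}

Let $U^{(1)},\dots,U^{(m)}\in\St(n,p)$ be arbitrary. For a given anchor $V$, the symbols $K_i,Q_i,\alpha_i,\zeta_i$ refer to the pair $(V,U^{(i)})$.

\subsection{Maximum-volume anchors}

\begin{definition}
The \emph{volume} of an anchor is $\vol(V)=\prod_{i=1}^mD(V,U^{(i)})$. A maximizer of $\vol$ on $\St(n,p)$ is called a \emph{maximum-volume anchor}.
\end{definition}

A maximizer exists by compactness. Its volume is positive, because by \eqref{eq:Y} a uniform anchor has positive volume almost surely.

\begin{lemma}\label{lem:gain}
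Let $\vol(V)>0$, fix $X\in\St(n,2)$, and define $\mu\geq1$ by $\mu^2=\max_\theta\vol(g_\theta^TV)/\vol(V)$. Then $|\alpha_i|\leq\mu m$ and $\zeta_i\leq\mu^2m^2$ for all $i$. If $\mu=1$, then $|\alpha_i|\leq\cot(\pi/2m)$.
\end{lemma}
\begin{proof}
Fix $i$ and consider the trigonometric polynomials
\[
P_1(\theta)=\prod_{j=1}^m(\cos\theta-\alpha_j\sin\theta),\qquad
P_2(\theta)=\sqrt{\zeta_i}\,\sin\theta\prod_{j\neq i}(\cos\theta-\alpha_j\sin\theta).
\]
Both have degree at most $m$. By Lemma~\ref{lem:ratio} and $\zeta_j\geq0$,
\[
P_1(\theta)^2+P_2(\theta)^2\leq\frac{\vol(g_\theta^TV)}{\vol(V)}\leq\mu^2 .
\]
Bernstein's inequality gives $\sqrt{\zeta_i}=P_2'(0)\leq\mu m$.

For the other claims we may assume $\alpha_i\neq0$. We have $P_1(0)=1$, and $P_1$ vanishes at $\theta_0=\arctan(1/\alpha_i)$. Bernstein's inequality yields $1\leq\mu m|\theta_0|\leq\mu m/|\alpha_i|$. If $\mu=1$, then $|P_1|$ is maximal at $0$, and Riesz's lemma gives $|\theta_0|\geq\pi/(2m)$.
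\end{proof}

\begin{theorem}\label{thm:maxvol}
Let $n>p$, and let $V$ be a maximum-volume anchor. Then $\sum_i\mcR_V^{-1}(U^{(i)})=0$, and for all $i$,
\[
\|\mcR_V^{-1}(U^{(i)})\|_2\leq2\cot\frac{\pi}{2m},\qquad
\kappa(V,U^{(i)})\leq\frac1{\sin^2(\pi/2m)}+m^2\leq2m^2 .
\]
If $n=p+1$, the summand $m^2$ can be omitted.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ratio}, stationarity at $\theta=0$ gives $\sum_i\alpha_i=0$ for every plane. Hence $\sum_iK_i=0$, and the first claim follows from $\mcR_V^{-1}(U^{(i)})=2K_iV$.

Lemma~\ref{lem:gain} applies with $\mu=1$ to every plane. By \eqref{eq:planes}, $\|K_i\|_2\leq\cot(\pi/2m)$ and $\lambda_1(Q_i)\lambda_2(Q_i)\leq m^2$. Now use Proposition~\ref{prop:kappa} and $\sin(\pi/2m)\geq1/m$. If $k=1$, then $\lambda_2(Q_i)=0$.
\end{proof}

A maximum-volume anchor is thus a retraction-based barycenter in the sense of \cite{KFT13}. A bound of the same order can be reached without solving the global maximization problem. Start from a uniform anchor $V$, and repeat the following steps while some $i$ has $\nu(V,U^{(i)})>4m^2+1$.
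\begin{enumerate}
\item If $\|K_i\|_2^2>2m^2$, let $X$ span a dominant invariant plane of $K_i$. Otherwise, let it span one of $Q_i$.
\item Maximize $\vol(g_\theta^TV)$ over the single variable $\theta$, and replace $V$ by $g_\theta^TV$.
\end{enumerate}
Since $K_i$ and $Q_i-I$ have rank at most $2p$, only eigenvalue problems of order at most $2p$ occur.

\begin{proposition}\label{prop:alg}
For any data, the expected number of rotations is at most $2mp$. The final anchor satisfies $\kappa(V,U^{(i)})\leq4m^2+1$ for all $i$.
\end{proposition}
\begin{proof}
By \eqref{eq:nu} and \eqref{eq:planes}, the chosen plane has $\alpha_i^2>2m^2$ or $\zeta_i>2m^2$. Lemma~\ref{lem:gain} gives $\mu^2>2$, so each rotation more than doubles the volume. The volume never exceeds $2^{mp}$.

For $x$ uniform on a sphere of dimension at least one, symmetry gives
\[
\Ex\log_2(1+x_1)=\tfrac12\Ex\log_2(1-x_1^2)\geq\tfrac12\Ex\log_2\frac{x_2^2}{x_1^2+x_2^2}
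=\frac1\pi\int_0^\pi\log_2\sin\phi\,d\phi=-1 .
\]
By \eqref{eq:Y}, the initial anchor has $\Ex\log_2\vol(V)\geq-mp$. This proves the first claim. The second follows from the stopping rule and $\kappa\leq\nu$.
\end{proof}

\subsection{Random anchors}

A good anchor need not be near the data. If $V^TU=0$, then $F=I$, and \eqref{eq:blocks} gives $\nu\leq6$. For tall frames, a random anchor is almost orthogonal to each sample. The following tail bound quantifies this effect in all dimensions.

\begin{theorem}\label{thm:tail}
Let $n>p$ and $\gamma=25n/k$. For a fixed $U$, a uniform $V$ and all $t>0$,
\[
\Prob(\nu(V,U)\geq t)\leq4\,(\gamma^2/t)^{k/2}.
\]
\end{theorem}
\begin{proof}
We take $V=E$ and $U$ uniform. A cap of angular radius $r\leq\pi/2$ in $\Sph^k$ has probability at most $\sin^kr\leq(2\sin\frac r2)^k$. The event $Y_p\leq\sin^2\frac r2$ corresponds to such a cap, so
\begin{equation}\label{eq:cap}
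\Prob(Y_p\leq y)\leq(4y)^{k/2}\qquad(y>0).
\end{equation}
If $p=1$, then $a=0$ and $\nu\leq2G=2/Y_1$, and \eqref{eq:cap} proves the claim. Let $p\geq2$.

\emph{Step 1: reduction to $(2\times2)$ minors.} For $X=[x_1,x_2]\in\St(p,2)$, \eqref{eq:blocks} gives
\begin{equation}\label{eq:minor}
\det(X^TGX)=\det\bigl(X^T(I+b^Tb)X\bigr)+(x_1^Tax_2)^2 .
\end{equation}
Let $\Gamma$ be the maximum of this expression, attained at $X_0$. Then $\Gamma\geq1+\|a\|_2^2$ and $\Gamma\geq(1+\sigma_1(b)^2)(1+\sigma_2(b)^2)$, where $\sigma_2(b)=0$ if $k=1$. Since $\|K\|_2\leq\|a\|_2+\|b\|_2$, we obtain $\nu\leq5\Gamma$.

\emph{Step 2: a random minor.} Let $X$ be uniform on $\St(p,2)$ and independent of $U$. The law of $G$ is invariant under orthogonal conjugation, so $\det(X^TGX)$ is distributed as the trailing $(2\times2)$ principal minor of $G$. By Jacobi's identity for the minors of an inverse, this minor equals $4D_{p-2}/D_p=1/(Y_{p-1}Y_p)$. The duplication formula for the Beta function $\mathrm B$ gives
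\[
\Ex\,Y_{p-1}^{-k/2}=\frac{\mathrm B(\frac12,\frac{k+1}2)}{\mathrm B(\frac{k+1}2,\frac{k+1}2)}=2^k .
\]
Conditioning on $Y_{p-1}$ in \eqref{eq:cap}, we find
\begin{equation}\label{eq:oneminor}
\Prob(\det(X^TGX)\geq s)\leq(16/s)^{k/2}\qquad(s>0).
\end{equation}

\emph{Step 3: comparison with the largest minor.} Fix $U$. The right-hand side of \eqref{eq:minor} is a positive definite quadratic form on $\Skew(p)$, evaluated at $\omega=x_1\wedge x_2$. Write it as $\|\omega\|_G^2$, and let $\omega_0$ correspond to $X_0$. For $\epsilon\in\{\pm1\}^2$, let $R_\epsilon\in O(p)$ multiply the columns of $X_0$ by $\epsilon_1,\epsilon_2$ and fix their orthogonal complement. Then
\[
\tfrac14\sum_\epsilon\epsilon_1\epsilon_2\,R_\epsilon\omega R_\epsilon^T=\det(X_0^TX)\,\omega_0 .
\]
By the triangle inequality for $\|\cdot\|_G$, at least one of the four frames $R_\epsilon X$ gives a minor of size at least $\det(X_0^TX)^2\,\Gamma$. Each of these frames is uniform.

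For $p\geq3$, the variable $\det(X_0^TX)^2$ is a product of independent $\mathrm{Beta}(1,\frac{p-2}2)$ and $\mathrm{Beta}(\frac12,\frac{p-2}2)$ variables, as one sees by drawing $x_1$ first and then $x_2$. Comparing moments by the duplication formula shows that $|\det(X_0^TX)|$ has the law $\mathrm{Beta}(1,p-2)$. For $p=2$ it equals $1$. In both cases it is at least $\eta\in(0,1)$ with probability $(1-\eta)^{p-2}$. Take $\eta=k/n$. Then $(1-\eta)^{p-2}\geq(1+k/p)^{-p}\geq e^{-k}$, and therefore
\[
\Prob\bigl(\det(X^TGX)\geq\eta^2\Gamma\mid U\bigr)\geq\tfrac14e^{-k}.
\]

Combining this with Step 1 and \eqref{eq:oneminor} yields
\[
\Prob(\nu\geq t)\leq\Prob(\Gamma\geq t/5)\leq4e^k\Bigl(\frac{80}{\eta^2t}\Bigr)^{k/2}.
\]
Since $80e^2<625$, the proof is complete.
\end{proof}

A union bound gives the following consequence.

\begin{corollary}\label{cor:random}
Let $0<\delta<1$. For any $m$ samples, a uniform anchor satisfies
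$\max_i\kappa(V,U^{(i)})\leq\gamma^2(4m/\delta)^{2/k}$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Lower bounds}

Fix $U'\in\St(n,p-1)$ and identify $\Sph^k$ with the unit sphere of $(\ran U')^\perp$. By Lemma~\ref{lem:column}, no chart domain contains all the frames $[U',u]$ with $u\in\Sph^k$. We now make this quantitative. An \emph{$\varepsilon$-net} is a subset of $\Sph^k$ that has a point within Euclidean distance $\varepsilon$ of every point of $\Sph^k$.

\begin{lemma}\label{lem:net}
Let $0<\varepsilon\leq2$. There is an $\varepsilon$-net of $\Sph^k$ with at most $(16/\varepsilon)^k$ points. For every finite $\varepsilon$-net $\{u_i\}$ and every anchor $V$,
\[
\max_i\kappa(V,[U',u_i])\geq4/\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
A maximal $\varepsilon$-separated set is an $\varepsilon$-net. The open balls of radius $\varepsilon/2$ around its points are disjoint and lie in the shell with radii $1\pm\varepsilon/2$. Comparing volumes bounds their number by $2(k+1)(1+2/\varepsilon)^k\leq(16/\varepsilon)^k$.

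For the second claim we may assume that $\varepsilon<2$ and that all $[U',u_i]$ lie in the chart domain. By Lemma~\ref{lem:column}, $D(V,[U',u])$ is a positive multiple of $\|u+v\|_2^2$ for some $v\in\Sph^k$. Choose $i$ with $\|u_i+v\|_2\leq\varepsilon$. The reflection that exchanges $u_i$ and $v$ fixes $U'$, and it multiplies $D(V,[U',u_i])$ by at least $4/\varepsilon^2$. Lemma~\ref{lem:ratio} gives $\lambda_1(Q_i)\geq4/\varepsilon^2$, and Proposition~\ref{prop:kappa} applies.
\end{proof}

When $k$ is small compared with $n$, random data provide a second obstruction.

\begin{lemma}\label{lem:square}
If $n$ is even and $n\geq6km$, then $\kappa^*(n,p,m)\geq m/(7\log(9m))$.
\end{lemma}
\begin{proof}
Write $n=2N$ and $\tau=3\log(9m)/m$. It suffices to prove $\kappa^*\geq4/(9\tau)$. Since $\kappa\geq1$, we may assume $\tau\leq\frac12$.

Let $W$ be Haar distributed on $SO(n)$, with eigenvalues $e^{\pm\mathrm i\theta_j}$, and put $y_j=\cos^2(\theta_j/2)$. The singular values of $I+W$ are $2\sqrt{y_1},\dots,2\sqrt{y_N}$, each counted twice. By Weyl's integration formula \cite[Theorem~3.1]{Mec19}, the $y_j$ have the joint density
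\[
Z_N^{-1}\prod_{i<j}(y_i-y_j)^2\prod_jw(y_j)\quad\text{on }[0,1]^N,\qquad w(y)=\frac1{\pi\sqrt{y(1-y)}} .
\]
Here $Z_N=N!\,h_0\cdots h_{N-1}$, where $h_0=1$ and $h_j=2\cdot16^{-j}$ for $j\geq1$ are the squared norms of the monic Chebyshev polynomials for $w$. Hence $Z_{N-r}/Z_N\leq16^{rN}$.

Consider the event that $r$ specified variables lie in $[0,\tau]$ and the others do not. Bound by $1$ all differences that involve a specified variable. In the other variables substitute $y=\tau+(1-\tau)z$, for which $w(y)\,dy\leq w(z)\,dz$. This bounds the probability of the event by $(1-\tau)^{(N-r)(N-r-1)}Z_{N-r}/Z_N$. Summing over all index sets of size $r\leq k$, we get
\begin{equation}\label{eq:gap}
\Prob(\#\{j:y_j\leq\tau\}\leq k)\leq2^N16^{kN}e^{-\tau(N-k-1)^2}\leq e^{-\tau N^2+6kN}.
\end{equation}

By a volume comparison in $\R^{n\times n}$, the group $SO(n)$ has a $\sqrt\tau$-net in the spectral norm with at most $(3/\sqrt\tau)^{n^2}\leq(9m)^{2N^2}$ points. Let $W_1,\dots,W_m$ be independent copies of $W$. The probability that, for some net point $O$, the event in \eqref{eq:gap} occurs for all the matrices $O^TW_i$ is at most
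\[
\exp\bigl(-N^2\log(9m)+6kmN\bigr)<1 .
\]
Fix a realization for which this does not happen. Then for every $O\in SO(n)$, some $O+W_i$ has at least $2k+2$ singular values that do not exceed $3\sqrt\tau$.

Take the data $U^{(i)}=W_iE$. Write a given anchor as $V=OE$ with $O\in SO(n)$, and choose $i$ as above. We may assume $D(V,U^{(i)})>0$. Since $\Cay(K_i)OE=W_iE$, the matrix $\Cay(K_i)O-W_i$ has rank at most $k$. Therefore $O+\Cay(K_i)O=2(I-K_i)^{-1}O$ has at least $k+2$ singular values that do not exceed $3\sqrt\tau$. Proposition~\ref{prop:kappa} gives $\kappa(V,U^{(i)})\geq\sigma_{k+1}(I-K_i)^2\geq4/(9\tau)$.
\end{proof}

\subsection{The optimal condition number}

The preceding bounds combine to the main result.

\begin{theorem}\label{thm:main}
Let $n>p\geq1$, $k=n-p$, $m\geq1$ and $\kappa^*=\kappa^*(n,p,m)$.
\begin{enumerate}[(i)]
\item In all dimensions, $\kappa^*\leq2m^2$. If $k=1$, then $\kappa^*=\sin^{-2}(\pi/2m)$.
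\item In all dimensions, $\frac1{64}m^{2/k}\leq\kappa^*\leq625\,(n/k)^2(4m)^{2/k}$. In particular, if $n\geq2p$, then
\[
\tfrac1{64}\,m^{2/(n-p)}\leq\kappa^*\leq2500\,(4m)^{2/(n-p)} .
\]
\item If $n$ is even and $n\geq6km$, then $\kappa^*\geq m/(7\log(9m))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (i) are Theorem~\ref{thm:maxvol}. For $k=1$, any $m$ equally spaced points of $\Sph^1$ form an $\varepsilon$-net with $\varepsilon=2\sin(\pi/2m)$, and Lemma~\ref{lem:net} gives the matching lower bound.

For the upper bound in (ii), let $\delta\to1$ in Corollary~\ref{cor:random}. If $n\geq2p$, then $n/k\leq2$. For the lower bound, apply Lemma~\ref{lem:net} with $\varepsilon=16m^{-1/k}$, repeating samples if the net has fewer than $m$ points. If this $\varepsilon$ exceeds $2$, the bound follows from $\kappa\geq1$.

Part (iii) is Lemma~\ref{lem:square}.
\end{proof}

\section{Interpolation in a single Cayley chart}\label{sec:interp}

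Under the canonical metric, the return to the manifold does not amplify errors. Indeed, along a curve of skew-symmetric matrices $K$, the derivative of $\Cay(K)$ is $2(I-K)^{-1}\dot K(I-K)^{-1}$, and its Frobenius norm is at most $\|2\dot K\|_F$; see also \cite{JZ26}. By \eqref{eq:lift}, this implies
\begin{equation}\label{eq:forward}
\dist(\mcR_V(\xi),\mcR_V(\tilde\xi))\leq\|\xi-\tilde\xi\|_c\qquad\text{for all }\xi,\tilde\xi\in T_V\St(n,p).
\end{equation}

Consider an interpolant $\mcR_V\bigl(\sum_i\ell_i(x)\mcR_V^{-1}(U^{(i)})\bigr)$ with scalar cardinal functions $\ell_i$ and Lebesgue constant $\Lambda=\sup_x\sum_i|\ell_i(x)|$. Take a maximum-volume anchor and keep it fixed. By Theorem~\ref{thm:maxvol} and \eqref{eq:forward}, perturbing each sample by at most $\varepsilon$ changes the interpolant by at most $2m^2\Lambda\varepsilon$, to first order in $\varepsilon$. An interpolation error bound requires more, namely control of the chart between the samples.

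\subsection{Parametric families}

\begin{lemma}\label{lem:lip}
Let $t\mapsto U(t)\in\St(n,p)$ be $L$-Lipschitz in the spectral norm. For every anchor $V$, the function $t\mapsto\nu(V,U(t))^{-1/2}$ is $2L$-Lipschitz.
\end{lemma}
\begin{proof}
By \eqref{eq:Fnu}, the function tends to $0$ at the boundary of the chart domain, and it vanishes outside. Inside the domain it is locally Lipschitz, so it suffices to bound its derivative there almost everywhere. By \eqref{eq:lift}, $\dot U=\Omega U$ with $\|\Omega\|_2\leq2L$. Write $\nu=s^2+q$, where $s=\|S\|_2$ and $q=\lambda_1(Q)\lambda_2(Q)$.

As $\Omega$ is skew-symmetric, $|x^TQ\Omega Qy|\leq\|\Omega\|_2|Qx\wedge Qy|\leq q\|\Omega\|_2$ for unit vectors $x,y$. Lemma~\ref{lem:diff} thus gives $|\dot s|\leq\|\dot K\|_2\leq\nu L$.

The same lemma shows that $Q(t+h)=C_hQ(t)C_h^T+o(h)$ with $C_h=I+\frac h2S\Omega$. This congruence multiplies each eigenvalue by a factor between $(1-|h|sL)^2$ and $(1+|h|sL)^2$ for small $h$, so $|\dot q|\leq4sqL$. Hence
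\[
|\dot\nu|\leq2Ls(\nu+2q)=2Ls(3\nu-2s^2)\leq2\sqrt2\,L\nu^{3/2},
\]
and the derivative of $\nu^{-1/2}$ is at most $\sqrt2L$ in absolute value.
\end{proof}

We call $f:[0,1]^d\to\St(n,p)$ \emph{$L$-Lipschitz} if $\|f(x)-f(y)\|_2\leq L\|x-y\|_\infty$ for all $x,y$.

\begin{theorem}\label{thm:family}
Let $k=n-p\geq1$, $\gamma=25n/k$, $d\geq1$, $L\geq1$ and $0<\delta<1$.
\begin{enumerate}[(i)]
\item If $d<k$ and $f:[0,1]^d\to\St(n,p)$ is $L$-Lipschitz, then with probability at least $1-\delta$ a uniform anchor satisfies
\[
\sup_x\kappa(V,f(x))\leq\sup_x\nu(V,f(x))\leq\nu_0:=\bigl(4(2L)^d(2\gamma)^k/\delta\bigr)^{2/(k-d)} .
\]
\item If $d\geq k$, there is a smooth $f:[0,1]^d\to\St(n,p)$ whose image lies in no chart domain.
\item If $k\geq2$, there is an $L$-Lipschitz curve $f$ such that $\sup_t\kappa(V,f(t))\geq cL^{2/(k-1)}$ for every anchor $V$. Here $c>0$ is an absolute constant.
\end{enumerate}
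\end{theorem}
\begin{proof}
(i) Put $\varepsilon=\nu_0^{-1/2}\leq1$ and $r=\lceil L/\varepsilon\rceil\leq2L/\varepsilon$, and divide $[0,1]^d$ into $r^d$ equal cubes. By Theorem~\ref{thm:tail}, the probability that $\nu^{-1/2}\leq2\varepsilon$ at the center of some cube is at most $(2L/\varepsilon)^d\cdot4(2\gamma\varepsilon)^k=\delta$. By Lemma~\ref{lem:lip}, the value of $\nu^{-1/2}$ at a point of a cube differs from its value at the center by at most $L/r\leq\varepsilon$. Outside the exceptional event we thus have $\nu^{-1/2}\geq\varepsilon$ everywhere.

(ii) Spherical coordinates give a smooth surjection $u:[0,1]^d\to\Sph^k$. Take $f=[U',u]$ and apply Lemma~\ref{lem:column}.

(iii) Define $\varepsilon$ by $L=2\pi\,16^k\varepsilon^{1-k}$. Then $4/\varepsilon^2\geq cL^{2/(k-1)}$ with $c=\pi^{-2}16^{-4}$. If $\varepsilon>2$, any constant curve will do, since $\kappa\geq1$. Otherwise, take the net from Lemma~\ref{lem:net} and join two of its points when their distance is at most $2\varepsilon$. This graph is connected, because $\Sph^k$ is connected. Traverse a spanning tree, passing each edge twice along a great circle arc of length at most $\pi\varepsilon$. The resulting curve $u$ has length at most $2\pi\varepsilon(16/\varepsilon)^k=L$. Parametrize it on $[0,1]$ with constant speed, and apply Lemma~\ref{lem:net} to $f=[U',u]$.
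\end{proof}

For $n\geq2p$ we have $\gamma\leq50$. If in addition $k\geq2$, then (i) with $d=1$ and $\delta=\frac12$ matches (iii) up to an absolute constant.

\subsection{Hermite interpolation}

Let $f:[0,1]\to\St(n,p)$ be a curve in the chart domain of $V$, and put $\xi=\mcR_V^{-1}\circ f$. Let $\tilde\xi$ be the piecewise cubic Hermite interpolant of $\xi$ on a grid of $[0,1]$ with maximal step size $h$. The manifold interpolant is $\tilde f=\mcR_V\circ\tilde\xi$. This is the Cayley scheme of \cite{JZ26}, with one anchor for all subintervals.

\begin{corollary}\label{cor:hermite}
Let $k\geq2$, $L\geq1$ and $0<\delta<1$. Let $f:[0,1]\to\St(n,p)$ be any $C^4$ curve with $\|f^{(j)}\|_F\leq L^j$ for $j=1,\dots,4$, and let $\nu_0$ be as in Theorem~\ref{thm:family} with $d=1$. With probability at least $1-\delta$ over a uniform anchor, $\tilde f$ is well-defined for every grid, and
\[
\dist(f(t),\tilde f(t))\leq2\nu_0^5\,(Lh)^4\qquad(0\leq t\leq1).
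\]
If $n\geq2p$, $L\leq2^k$ and $\delta=2^{-k}$, then $\nu_0$ is bounded by an absolute constant.
\end{corollary}
\begin{proof}
On the event of Theorem~\ref{thm:family}(i), the matrix $F=(I+V^Tf)^{-1}$ satisfies $\|F\|_2\leq\nu_0$ by \eqref{eq:Fnu}. Leibniz's rule gives
\[
F^{(j)}=-\sum_{l<j}\binom jlF^{(l)}V^Tf^{(j-l)}F .
\]
By induction, $\|F^{(j)}\|_F\leq c_j\nu_0^{j+1}L^j$ with $(c_1,c_2,c_3,c_4)=(1,3,13,75)$. A second use of Leibniz's rule yields $\|(fF)^{(4)}\|_F\leq150\nu_0^5L^4$, so $\|\xi^{(4)}\|_c\leq450\nu_0^5L^4$ by \eqref{eq:cayley}. Now combine the classical estimate $\|\xi-\tilde\xi\|_c\leq\frac{h^4}{384}\max\|\xi^{(4)}\|_c$ with \eqref{eq:forward}.

Under the additional assumptions, $\nu_0\leq(8\cdot400^k)^{2/(k-1)}$, which is bounded for $k\geq2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For $n>p$, the ill-conditioning that data can force on the inverse Cayley retraction is limited by the number of samples, however widely they are spread.
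\begin{itemize}
\item A maximum-volume anchor has condition number at most $2m^2$ at all $m$ samples (Theorem~\ref{thm:maxvol}). For $n=p+1$ it is exactly worst-case optimal.
\item For $n\geq2p$, a random anchor attains the optimal worst-case order $m^{2/(n-p)}$ with probability at least $1/2$ (Corollary~\ref{cor:random}, Theorem~\ref{thm:main}).
\item Every Lipschitz family with fewer than $n-p$ parameters lies in one chart, and this threshold is sharp (Theorem~\ref{thm:family}).
\end{itemize}
The polar-light retraction admits no such guarantee (Remark~\ref{rem:pl}). The constants in the probabilistic bounds are large, and we have neither optimized them nor tested the anchors numerically.

We have not determined the order of $\kappa^*$ uniformly in the range $2\leq n-p\ll p$. For a fixed $k\geq2$, Theorem~\ref{thm:main} places $\sup_p\kappa^*(p+k,p,m)$ between $m/(7\log(9m))$ and $2m^2$. In particular, for $k\geq3$ the order $m^{2/k}$ cannot hold uniformly in $p$. The exact growth rate in this range is open.

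\end{document}
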